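\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lop}{\mathcal{L}_{\mathcal{X}_n,\epsilon}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sn}[1]{[\![#1]\!]}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Cov}{Cov}

\title[The consistency threshold for tug-of-war]{The sharp consistency threshold for tug-of-war with noise on one-dimensional random data clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how sparse a one-dimensional random geometric graph can be before tug-of-war with noise stops approximating the weighted $p$-Laplace equation. Let $2<p<\infty$, sample $n$ points from a positive Lipschitz density on an interval, and let the step size satisfy $\epsilon\to0$ and $n\epsilon/\log n\to\infty$. If $\epsilon n^{3/4}\to\infty$, the value functions have the expected limit. If $\epsilon n^{3/4}$ tends to a positive constant, they converge in law to the solution of an equation with a Brownian potential. If $\epsilon n^{3/4}\to0$ and there is no running payoff, they collapse to a step function with a random jump point, although the graph is connected and its degrees diverge. We also show that in high dimensions, for uniform data with fixed mean degree and a range of $p$, the solutions with a constant running payoff blow up in the maximum norm.
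\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the dynamic programming equation of tug-of-war with noise on a random data cloud $\X_n\subset\R^N$,
\begin{equation}\label{dpp0}
u(x)=\frac{\alpha}{2}\Big\{\min_{B^{\X}_\epsilon(x)}u+\max_{B^{\X}_\epsilon(x)}u\Big\}
+\frac{\beta}{\card B^{\X}_\epsilon(x)}\sum_{y\in B^{\X}_\epsilon(x)}u(y)-\epsilon^2f(x),
\end{equation}
where $B^{\X}_\epsilon(x)=\X_n\cap B_\epsilon(x)$, $\alpha=\frac{p-2}{N+p}$ and $\beta=\frac{N+2}{N+p}$. We ask how many data points are needed for \eqref{dpp0} to approximate a weighted $p$-Laplace equation, and what happens when there are fewer.

The link between such games and the $p$-Laplacian goes back to \cite{PS,MPR}. On data clouds, Calder \cite{Cal} obtained a continuum limit for a version of \eqref{dpp0} with smooth weights and $p>N$, motivated by semi-supervised learning. Flores, Calder and Lerman \cite{FCL} proved pointwise consistency of that version when $n\epsilon^{\max\{N+2,3N/2\}}\gg\log n$. For \eqref{dpp0} itself, Arroyo, Blanc and Parviainen \cite{ABP} developed a regularity and convergence theory, and Han and Liu \cite{HL} studied the limit with a running payoff $f$. These two works need more than $\epsilon^{-3N-4}$ points. In all four papers the graph is dense enough for the discrete operator to converge on smooth test functions. For $N=1$, the weakest of these conditions is $n\epsilon^3\gg\log n$.

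The graph is already connected when $n\epsilon^N\gg\log n$. For $p=\infty$ and $f=0$ this is enough for convergence \cite{BCR}. Variational $p$-Laplacians, including the case $p=2$, also converge far below the range of pointwise consistency \cite{ST}. Since \eqref{dpp0} is a convex combination of the cases $p=2$ and $p=\infty$, one might expect that it needs no more than connectivity.

We show that this is false for every $2<p<\infty$ in dimension one, and we describe all regimes with $n\epsilon\gg\log n$. The exact condition for the usual limit is $n\epsilon^{4/3}\to\infty$. At the threshold the randomness of the sample survives as a Brownian potential, and the limit operator is of the type that generates Brox's diffusion \cite{Br}. Below the threshold the solutions degenerate. We know of no earlier result showing that sparsity changes the limit of \eqref{dpp0} on a connected random geometric graph.

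The cause is that a mixture of two fair motions can have a drift, as in Parrondo's paradox \cite{HA}. The fluctuations of the data have relative size $k^{-1/2}$, where $k=n\epsilon$. Their first and second order contributions to the drift are derivatives and do not accumulate. The third order contribution is not a derivative. Over $\epsilon^{-1}$ step lengths it builds up a potential of variance $k^{-3}\epsilon^{-1}=n^{-3}\epsilon^{-4}$.

Describing a one-dimensional walk by a random potential is a classical idea. See Sinai \cite{Si}, Seignourel \cite{Se} for weak disorder, and Bolthausen and Goldsheid \cite{BG} for bounded jumps. Here the number of possible jumps diverges, and the main task is to find the size of the potential.

\subsection{Notation and main results}
Let $\Omega\subset\R^N$ be a bounded domain. The cloud $\X_n$ consists of $n$ independent points with a Lipschitz density $\phi:\Omega\to[\phi_0,\phi_1]$, where $\phi_0>0$. Balls are open. Put $\mathcal O_\epsilon=\{x\in\X_n:\operatorname{dist}(x,\partial\Omega)\le\epsilon\}$ and
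\[
\Lop u(x)=\frac1{\epsilon^2}\bigg(\frac{\alpha}{2}\Big\{\min_{B^{\X}_\epsilon(x)}u+\max_{B^{\X}_\epsilon(x)}u\Big\}
+\frac{\beta}{\card B^{\X}_\epsilon(x)}\sum_{y\in B^{\X}_\epsilon(x)}u(y)-u(x)\bigg).
\]
Let $\mathcal C_n$ be the union of the components of the graph that meet $\mathcal O_\epsilon$. We consider
\begin{equation}\label{dpp}
\Lop u_n=f\ \text{ in }\mathcal C_n\setminus\mathcal O_\epsilon,\qquad u_n=g\ \text{ in }\mathcal O_\epsilon .
\end{equation}
This problem has a unique solution and obeys the comparison principle. Indeed, the right side of \eqref{dpp0} is monotone and nonexpansive. With the boundary values fixed, the averaging term makes one of its iterates a strict contraction.

In Theorem \ref{main} we have $\mathcal C_n=\X_n$ with probability tending to one. We extend $u_n$ to $[0,1]$ by linear interpolation, and by constants near the endpoints. For a standard Brownian motion $\mathsf B$, set
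\[
M(x)=\int_0^x\phi^{-3/2}\,d\mathsf B .
\]

\begin{theorem}\label{main}
Let $N=1$, $\Omega=(0,1)$, $2<p<\infty$ and $f,g\in C([0,1])$. Suppose that $\epsilon=\epsilon_n$ satisfies
\begin{equation}\label{cond}
\epsilon\to0,\qquad \frac{n\epsilon}{\log n}\to\infty,\qquad \lambda_n:=n^{-3/2}\epsilon^{-2}\to\lambda\in[0,\infty].
\end{equation}
There is a constant $\sigma\in(0,\infty)$, depending only on $p$, such that the following hold.

(1) If $\lambda=0$, then $u_n$ converges uniformly, in probability, to the solution of
\begin{equation}\label{model}
\frac{1}{2(p+1)}\Big((p-1)u''+2\frac{\phi'}{\phi}u'\Big)=f,\qquad u=g\text{ on }\{0,1\}.
\end{equation}

(2) If $0<\lambda<\infty$, then $u_n$ converges in law in $C([0,1])$ to the solution of
\begin{equation}\label{brox}
\frac{p-1}{2(p+1)}\,e^{V}\big(e^{-V}u'\big)'=f,\qquad u=g\text{ on }\{0,1\},
\end{equation}
where $V=-\frac{2}{p-1}\log\phi+\lambda\sigma M$.

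(3) Let $\lambda=\infty$. If $f=0$, then $u_n$ converges in law in $L^1(0,1)$ to
\[
g(0)\mathbf 1_{[0,x_*)}+g(1)\mathbf 1_{(x_*,1]},
\]
where $x_*$ is the maximum point of $M$. If $f=-1$ and $g=0$, then $\lambda_n^{-1}\log\max u_n$ converges in law to the almost surely positive variable
\[
\sigma\max_{0\le y\le1}\Big(\min\big\{\max_{[0,y]}M,\max_{[y,1]}M\big\}-M(y)\Big).
\]
\end{theorem}

Up to a constant factor, the operator in \eqref{model} is $\phi^{-2}|u'|^{2-p}(\phi^2|u'|^{p-2}u')'$, the weighted $p$-Laplacian of \cite{HL}. Suppose that $f=0$, that $g(0)\neq g(1)$, and that the first two conditions in \eqref{cond} hold. Passing to subsequences, we see that $u_n$ converges to the weighted $p$-harmonic function \emph{if and only if} $n\epsilon^{4/3}\to\infty$. For uniform data, the jump point $x_*$ has the arcsine law.

The same drift also occurs in high dimensions when the degree is bounded.

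\begin{theorem}\label{high}
There is an absolute constant $C_0$ with the following property. Let $\phi$ be constant, let the mean degree $\Lambda=n\phi|B_\epsilon|\ge2$ be fixed, and suppose that
\[
C_0(\Lambda+\log N)\le p\le N/5 .
\]
Let $f=-1$ and $g=0$. Then, for every ball $D\Subset\Omega$, with probability tending to one,
\[
\max_{\mathcal C_n\cap D}u_n\ge\epsilon^{-1/50}.
\]
\end{theorem}

Theorem \ref{high} excludes a locally uniform limit of any kind. It does not exclude convergence at typical vertices, and we do not determine the threshold for $N\ge2$.

In Section \ref{sec:cons} we construct an exact monotone solution and prove that the operator is consistent in the coordinate it defines. The logarithm of its slope is the potential, which we expand to third order in Section \ref{sec:pot}. Sections \ref{sec:main} and \ref{sec:high} contain the proofs of the two theorems.

\section{Consistency}\label{sec:cons}

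In Sections \ref{sec:cons}--\ref{sec:main} we take $N=1$ and write
\[
a=\alpha+\frac\beta3=\frac{p-1}{p+1}.
\]
Constants may depend on $p$ and $\phi$. Except where $\Lop$ appears, lengths are measured in units of $\epsilon$.

\subsection{A harmonic coordinate}
For a locally finite set $\X\subset\R$ and any $x\in\R$, put $\X_x=\X\cap(x-1,x+1)$.

\begin{definition}
The set $\X$ is \emph{$\delta$-regular} if, for every $x\in\R$, the set $\X_x$ is nonempty and
\[
\Big|\frac{\card(\X\cap I)}{\card\X_x}-\frac{|I|}2\Big|\le\delta\quad\text{for all intervals }I\subset(x-1,x+1).
\]
\end{definition}

Let $T_+x=\max\X_x$ and $T_-x=\min\X_x$, and let $Aw(x)$ be the mean of $w$ over $\X_x$. For a word $\omega=(\omega_1,\dots,\omega_j)$ of signs, of length $|\omega|=j\ge0$, put
\[
T_\omega=T_{\omega_j}\circ\dots\circ T_{\omega_1},\qquad \bar\omega=\sum_i\omega_i,\qquad \pi_\omega=\beta(\alpha/2)^{j}.
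\]
Then $|T_\omega x-x-\bar\omega|$ is at most $|\omega|$ times the largest gap of $\X$, and hence at most $2\delta|\omega|$. Define
\[
Gw=\sum_\omega\pi_\omega\,w\circ T_\omega,\qquad G_0w=\sum_\omega\pi_\omega\,w(\cdot+\bar\omega).
\]
If $v=AGv$, then $s=Gv$ satisfies $As=v$ and
\begin{equation}\label{lin}
s=\frac\alpha2(s\circ T_++s\circ T_-)+\beta As .
\end{equation}
For monotone $s$, this is \eqref{dpp0} with $f=0$.

For a signed measure $\nu$ let $A_0\nu(x)=\frac12\nu((x-1,x+1))$. We identify a function $w$ with the measure $w\,dx$ and set $Q_0=A_0G_0$. Let $\mathcal E_\kappa$ be the space of Borel functions with $\|w\|_\kappa=\sup e^{-\kappa|x|}|w(x)|<\infty$. We call $w$ \emph{pinned} if $w(0)=0$ and $w(1)=w(-1)$.

\begin{lemma}\label{K}
There is $\kappa>0$ with $\alpha e^{4\kappa}<1$ such that, for $F\in\mathcal E_{2\kappa}$, the equation $w-Q_0w=F$ has a unique pinned solution $w=\K F$ in $\mathcal E_{2\kappa}$. The operator $\K$ is bounded on $\mathcal E_\kappa$ and on $\mathcal E_{2\kappa}$, and $\K1=-\beta x^2/a$.
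\end{lemma}

\begin{proof}
The operator $Q_0$ is convolution with an even probability density $b$ with exponential tails and variance $\frac13+\frac\alpha\beta=\frac a\beta$. The function $(1+\zeta^{-2})(1-\hat b(\zeta))$ is the Fourier transform of a measure $\varrho$, which is a Dirac mass plus an exponentially decaying function. It has no real zeros and tends to $1$ at infinity. For small $\kappa$ it therefore has no zeros in $|\operatorname{Im}\zeta|\le3\kappa$. By Wiener's lemma for weighted algebras, $\varrho$ has a convolution inverse which integrates $e^{3\kappa|x|}$.

Put $\tilde F=\varrho^{-1}*F$. The equation becomes $w-\frac12e^{-|\cdot|}*w=\tilde F$, that is,
\begin{equation}\label{Kform}
w=\tilde F+z,\qquad z''=-\tilde F .
\end{equation}
Pinning determines the affine part of $z$, and the assertions follow.
\end{proof}

\begin{lemma}\label{stab}
There is $\delta_0>0$ such that the following holds for every $\delta_0$-regular $\X$, for $Q\in\{AG,AG_0\}$ and for $\kappa'\in\{\kappa,2\kappa\}$. For each $F\in\mathcal E_{\kappa'}$, the equation $w-Qw=F$ has a unique pinned solution in $\mathcal E_{\kappa'}$, and $\|w\|_{\kappa'}\le C\|F\|_{\kappa'}$.
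\end{lemma}

\begin{proof}
Let $\X$ be $\delta$-regular and put $D=Q-Q_0$. Let $|w|_{BV}$ be the supremum over $x$ of $e^{-\kappa'|x|}$ times the pointwise variation of $w$ on $[x,x+1]$. The function $Aw$ changes only when a point enters or leaves $\X_x$, and then by $O(1/\card\X_x)$ times the local size of $w$. Hence
\[
|Qw|_{BV}+|Q_0w|_{BV}\le C\|w\|_{\kappa'}.
\]
If $y$ is uniform on $\X_x$, the distribution function of $T_\omega y$ is within $C(1+|\omega|)\delta$ of that of the uniform law on $x+\bar\omega+(-1,1)$. The same holds for $y+\bar\omega$. Summing over $\omega$ gives
\begin{equation}\label{Dsmall}
\|Dw\|_{\kappa'}\le C\delta|w|_{BV}.
\end{equation}
Since $\K Dw=Dw+Q_0\K Dw$, we obtain $\|(\K D)^2\|\le C\delta$. For pinned $w$ our equation reads $w=\K F+\K Dw$, and a Neumann series solves it.
\end{proof}

\begin{lemma}\label{harm}
Let $\X$ be $\delta$-regular with $\delta\le\delta_0$, where $\delta_0$ is small enough. There is a unique $v\in\mathcal E_\kappa$ such that $v=AGv$ and $v-\id$ is pinned. The functions $v$ and $s=Gv$ are nondecreasing. Put
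\[
V(x)=\log\big(v(x+\tfrac12)-v(x-\tfrac12)\big),\qquad \Phi(x)=V(x+\tfrac12)-V(x-\tfrac12).
\]
For $|y-x|\le3$, both $v(y)$ and $s(y)$ are of the form
\begin{equation}\label{flat}
v(x)+e^{V(x)}\big(y-x+O(\delta)\big).
\end{equation}
If two $\delta_0$-regular sets agree on $[-r,r]$, their values of $\Phi(0)$ differ by at most $Ce^{-cr}$.
\end{lemma}

\begin{proof}
Let $Q=AG$. Lemma \ref{stab} with $F=(Q-Q_0)\id$, together with \eqref{Dsmall}, gives $v$ and $\|v-\id\|_\kappa\le C\delta$. It also shows that every solution in $\mathcal E_\kappa$ has the form $c_1+c_2v$. Applying this to $\X-x$ gives \eqref{flat} with some nonzero factor in place of $e^{V(x)}$. Comparing nearby values of $x$ shows that the factor is positive, and it then equals $e^{V(x)}(1+O(\delta))$.

For $x<x'<x+1$, the identity $v=As$ gives
\begin{equation}\label{jump}
\card\X_{x'}\,\big(v(x')-v(x)\big)=\sum_{y\in\X\cap[x+1,x'+1)}\!\!\big(s(y)-v(x)\big)+\sum_{y\in\X\cap(x-1,x'-1]}\!\!\big(v(x)-s(y)\big).
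\end{equation}
If $x'-x\le\frac12$, all terms are positive by \eqref{flat}. So $v$ is nondecreasing. The maps $T_\pm$ are nondecreasing, and hence so is $s$.

Let $\tilde Q$ and $\tilde v$ belong to the second set. Then $(I-Q)(v-\tilde v)=(Q-\tilde Q)\tilde v$. For $|x|\le r/2$, only words longer than $r/2-2$ contribute to the right side. Its $\mathcal E_{2\kappa}$-norm is therefore at most $Ce^{-cr}$, and Lemma \ref{stab} applies.
\end{proof}

We call $V$ the \emph{potential} of $\X$. The number $\Phi(x)$ is the value of $\Phi(0)$ for the set $\X-x$, and $\Phi(0)$ changes sign when $\X$ is replaced by $-\X$. Moreover,
\begin{equation}\label{Phi}
\Phi(0)=\log\frac{1+t}{1-t}\ \text{ with }t=v(1)-1,\qquad V(x)=\int_0^x\Phi+O(\delta)\ \text{ for all }x .
\end{equation}

\subsection{Consistency in the harmonic coordinate}
Suppose that $\epsilon^{-1}\X_n$ is the restriction to $(0,1/\epsilon)$ of a $\delta_n$-regular set, where $\delta_n\to0$. Let $v,s,V$ belong to that set, and put $V_n(x)=V(x/\epsilon)$.

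The function $\bar s(x)=\int_{x-1/2}^{x+1/2}v$ has derivative $e^V$. By \eqref{flat} we can write $s=\bar s\circ\xi$ with $\xi(x)=x+O(\delta_n)$. For a function $U$, set $U^\sharp(x)=U(\epsilon\xi(x/\epsilon))$.

\begin{lemma}\label{cons}
Let $h$ be bounded and uniformly continuous, and let $U$ solve
\begin{equation}\label{ode}
\frac a2\,e^{V_n}\big(e^{-V_n}U'\big)'=h .
\end{equation}
Then, uniformly in $U$ and in $x\in\X_n\setminus\mathcal O_\epsilon$,
\[
\Lop U^\sharp(x)=\theta(x)h(x)+o(1),\qquad \tfrac12\le\theta(x)\le1,
\]
and $\theta(x)=1$ if $|U'(x)|\ge C_h\epsilon$. If $h=0$, then $\Lop U^\sharp=0$ exactly.
\end{lemma}

\begin{proof}
Write the vertex as $\epsilon x$ and put $z=\epsilon(e^{-V_n}U')(\epsilon x)$. The potential varies by $O(\delta_n)$ on unit intervals. Integrating \eqref{ode} twice gives, for $y\in\X_x$,
\[
U^\sharp(\epsilon y)-U^\sharp(\epsilon x)=z\big(s(y)-s(x)\big)+\epsilon^2\Big(\frac{h(\epsilon x)}a(y-x)^2+o(1)\Big).
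\]

Suppose that $|z|e^{V(x)}\ge C_h\epsilon^2$, with $C_h$ large. By \eqref{flat} and the monotonicity of $s$, the extrema over $y$ are attained at $T_\pm x$, up to $o(\epsilon^2)$. The first term then drops out by \eqref{lin}, and the second contributes $(\alpha+\beta/3)h/a=h$.

Otherwise the right side equals $\epsilon^2(bt+ht^2/a+o(1))$, with $t=y-x$ and $b$ bounded. For every $b'$, the mean of the maximum and the minimum of $b't+t^2$ on $[-1,1]$ lies in $[\frac12,1]$. This gives $\theta\in[\frac12,1]$.

If $h=0$, then $U^\sharp$ is an affine function of $s$.
\end{proof}

\section{The random potential}\label{sec:pot}

\subsection{The polynomial terms}
For a signed measure $W$ define
\[
E_Ww=A_0\big((G_0w)\,W\big)-w\,A_0W .
\]
If $\mu=k^{-1}\sum_{y\in\X}\delta_y$ and $W=\mu-dx$, then
\begin{equation}\label{ident}
(I-Q_0-E_W)w=(A_0\mu)\,(w-AG_0w).
\end{equation}
In view of \eqref{Phi}, we put $v_j=(\K E_W)^j\id$ and
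\[
Y_1=2v_1(1),\qquad Y_2=2v_2(1),\qquad Y_3=2v_3(1)+\tfrac23v_1(1)^3 .
\]
We write $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{poly}
We have $Y_j=\int F_j\,dW^{\otimes j}$, where the $F_j$ are symmetric Borel kernels which depend only on $p$ and satisfy $|F_j(y)|\le Ce^{-c|y|}$ and $F_j(-y)=-F_j(y)$. Moreover:

(1) $\int_\R F_j(y+t\mathbf 1)\,dt=0$ for $j=1,2$ and all $y$;

(2) $\gamma:=\int yF_1(y)\,dy=-\frac2{p-1}$;

(3) $\sigma_1^2:=6\iint\big(\int_\R F_3(t,y+t,z+t)\,dt\big)^2dy\,dz>0$.
\end{lemma}

\begin{proof}
The kernels are obtained by inserting Dirac masses and symmetrizing. The operator $E_{\delta_y}$ is bounded on $\mathcal E_\kappa$ and on $\mathcal E_{2\kappa}$, uniformly in $y$. It maps $\mathcal E_\kappa$ to $\mathcal E_{2\kappa}$ with norm at most $Ce^{-\kappa|y|}$. This gives the decay.

The map $w\mapsto-w(-\cdot)$ fixes $\id$, commutes with $\K$, and exchanges $E_{\delta_y}$ with $E_{\delta_{-y}}$. Since $v_j$ is pinned, the kernels are odd.

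(1) For $j=1$ this follows from oddness. For $j=2$ the integral is a function of $y_1-y_2$. That function is even because $F_2$ is symmetric, and odd because $F_2$ is odd.

(2) For $W=y\,dy$ we have $E_W\id=\frac13$. Hence $Y_1=-\frac{2\beta}{3a}=-\frac2{p-1}$.

(3) Write $c_j=\cos(j\pi x/2)$, $s_j=\sin(j\pi x/2)$ and $w=c_1+s_2$. Let $v_j$ and $E$ correspond to $W=w\,dx$, and let $Y_j(x)$ correspond to $w(\cdot+x)$. If $\sigma_1=0$, then $\int_0^4Y_3(x)\,dx=0$ by periodicity. We show that this integral is not zero.

For small $\tau$, the solutions of $(I-Q_0-\tau E)v=0$ in $\mathcal E_\kappa$ are spanned by $1$ and $v=\sum_{j\ge0}\tau^jv_j$. Define $V$ and $\Phi$ from this $v$ as before. Expanding at the base point $x$ gives $\Phi(x)=\sum_{j=1}^3\tau^jY_j(x)+O(\tau^4)$.

Put $\vartheta=2/\pi$, $d=1-\beta\vartheta$ and $\beta'=\beta/(1+\alpha)$. The multipliers of $(A_0,G_0)$ are $(\vartheta,\beta)$ on $c_1,s_1$ and $(0,\beta')$ on $c_2,s_2$. Therefore
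\[
E\,\id=-\vartheta^2s_1+\frac\vartheta2c_2,\qquad v_1=\tilde v_1+\text{affine},\qquad \tilde v_1=-\frac{\vartheta^2}ds_1+\frac\vartheta2c_2 .
\]
Let $\langle\cdot\rangle$ denote the mean over a period. For periodic $\varphi$,
\[
\langle E\varphi\rangle=\langle\varphi\,(G_0-A_0)w\rangle=\langle\psi\,(I-Q_0)\varphi\rangle,\qquad \psi=\frac{\beta-\vartheta}dc_1+\beta's_2 .
\]
Since $\langle E\,\id\rangle=\langle\psi E\,\id\rangle=0$, we get $\langle Ev_1\rangle=0$. So $v_2$ is periodic plus affine. Using $\langle c_1^2c_2\rangle=\langle c_1s_1s_2\rangle=\frac14$, we find
\begin{align*}
c_*:=\langle Ev_2\rangle&=\langle\psi E\tilde v_1\rangle=\big\langle(A_0\psi)\,w\,G_0\tilde v_1-\psi\,\tilde v_1A_0w\big\rangle\\
&=\frac{\vartheta^2}{4d}\Big(\frac{(\beta-\vartheta)(\beta'-1)}2-\frac{\beta\vartheta(\beta-\vartheta)}d+\beta'\vartheta\Big)
=\frac{\alpha\vartheta^2\big(\vartheta+\beta(\vartheta^2+\vartheta-1)\big)}{4(1+\alpha)d^2}.
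\end{align*}
This is positive, because $\alpha>0$ and $\vartheta^2+\vartheta>1$.

Now $v_3+\beta c_*x^2/a$ is periodic plus affine. Hence, for bounded $x$,
\[
V(x+4)-V(x)=-8\beta c_*\tau^3/a+O(\tau^4).
\]
Averaging over $|x|\le\frac12$ gives $\int_0^4Y_3=-8\beta c_*/a\ne0$.
\end{proof}

\subsection{Expansion to third order}
Let $\eta>0$ be small and put $\ell_0=\lceil\log^2(1/\eta)\rceil$. In this subsection $\tO(\cdot)$ hides fixed powers of $\log(1/\eta)$, and \emph{negligible} means smaller than every power of $\eta$.

A signed measure $\nu$ is \emph{$\eta$-rough} if, uniformly over intervals $I$,
\[
\nu(I)=\tO\big(\eta(|I|^{1/2}+\eta)\big)\ \text{ for }|I|\le2,\qquad |\nu|(I)=\tO(\eta^2)\ \text{ for }|I|\le\eta^2 .
\]
We use the norm
\[
\|w\|_{\mathcal H}=\|w\|_\kappa+\sup_{|x-y|\le1}e^{-\kappa|x|}\frac{|w(x)-w(y)|}{|x-y|^{1/2}+\eta}.
\]
The operator $G_0$ is bounded in this norm, uniformly in $\eta$. By \eqref{Kform}, so is $\K$.

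\begin{lemma}\label{young}
(1) If $\nu$ is $\eta$-rough, then $\|A_0(w\nu)\|_{\mathcal H}=\tO(\eta)\|w\|_{\mathcal H}$.

(2) Let $\mu=k^{-1}\sum_{y\in\X}\delta_y$ for some $k>0$, and suppose that $W=\mu-dx$ is $\eta$-rough. Then $E_W$ has norm $\tO(\eta)$ on $\mathcal H$, and
\[
\|(G-G_0)v\|_\kappa+\|v-\id-v_1\|_\kappa=\tO(\eta^2).
\]
In particular, $\Phi(0)-Y_1-Y_2=\tO(\eta^2)$.
\end{lemma}

\begin{proof}
(1) This is Young's estimate \cite{Yo} at the critical exponent. Fix $I$ with $|I|\le2$ and normalize the local norm of $w$ to one. Let $w_j$ be a step function that samples $w$ on each of $2^j$ equal parts of $I$. We stop when the parts have length at most $\eta^2$. Then $\int_Iw_0\,d\nu=\tO(\eta(|I|^{1/2}+\eta))$, and
\[
\int_I(w_{j+1}-w_j)\,d\nu=\tO\big(2^j\cdot(2^{-j}|I|)^{1/2}\cdot\eta(2^{-j}|I|)^{1/2}\big)=\tO(\eta|I|).
\]
There are $O(\log(1/\eta))$ levels, and the remainder is at most $C\eta|\nu|(I)$. Apply the resulting bound to $(x-1,x+1)$ and to the two intervals by which two such windows differ.

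(2) The bound on $E_W$ follows from (1) and the roughness of $W$. The set $\X$ is $\tO(\eta)$-regular, and its gaps are $\tO(\eta^2)$. By \eqref{jump}, $v(x')-v(x)=\tO(\eta^2e^{\kappa|x|})$ whenever $x'-x=\tO(\eta^2)$. Words longer than $\ell_0/4$ contribute negligibly. Hence $\|(G-G_0)v\|_\kappa=\tO(\eta^2)$.

By \eqref{ident},
\begin{equation}\label{H}
(I-Q_0-E_W)v=H:=A_0\big([(G-G_0)v]\,\mu\big).
\end{equation}
So $(I-Q_0-E_W)(v-\id-v_1)=H+E_Wv_1$, which has norm $\tO(\eta^2)$. Now use \eqref{ident} and Lemma \ref{stab} with $Q=AG_0$.
\end{proof}

Next let $\X$ be a Poisson process of intensity $k$ on $\R$, and put $\eta=k^{-1/2}$. For an integer $r$ let
\[
\X^r=(\X\cap[-r,r])\cup(k^{-1}\mathbb Z\setminus[-r,r]).
\]
Let $\Phi_r$ be the value of $\Phi(0)$ for $\X^r$ if this set is $\delta_0$-regular, and zero otherwise. Let $Y_{j,r}$ be $Y_j$ with $W$ restricted to $[-r,r]$. The variable
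\[
X_r=\Phi_r-Y_{1,r}-Y_{2,r}
\]
depends only on $\X\cap[-r,r]$ and changes sign under reflection. In particular, $\mathbb EX_r=0$.

For a functional $X$ of $\X$, let $X(x)$ be its value at $\X-x$, and put
\[
\sn{X}^2=\int_\R\Cov\big(X(0),X(x)\big)\,dx .
\]
This defines a Hilbert seminorm on local square integrable functionals. If $X$ depends only on $\X\cap[-r,r]$, then $\sn X^2\le4r\,\mathbb EX^2$.

\begin{proposition}\label{var}
There is $\sigma\in[\sigma_1,\infty)$, depending only on $p$, such that
\[
\|X_r\|_{L^8}=\tO(k^{-3/2}),\qquad k^3\sn{X_r}^2\to\sigma^2
\]
as $k\to\infty$, uniformly for $\ell_0\le r\le k^2$.
\end{proposition}

\begin{proof}
Lemmas \ref{harm} and \ref{poly} and Chernoff's bound give $\|X_{r+1}-X_r\|_{L^8}\le Ce^{-cr}+Ce^{-ck}$ for $r\le k^2$. By telescoping, it is enough to treat $r=\ell_0$. Let $v,\mu,W$ belong to $\X^{\ell_0}$.

By Bernstein's inequality and a union bound, the following hold outside an event of negligible probability: $W$ is $\eta$-rough, all gaps are shorter than $\ell_0/k$, and no interval of length $1/k$ contains more than $\ell_0$ points. All terms below have moments bounded by powers of $k$, so such exceptional events can be ignored.

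\emph{Step 1: the marks.} Let $\mathsf N_+(x)$ count the points $y<x+1$, and let $\mathsf N_-(x)$ count the points $y\le x-1$. Only differences of these counts will be used. For $y\in\X$ and $|\omega|\le\ell_0/4$, put
\[
m^\pm_\omega(y)=\mathsf N_\pm(T_\omega y)-\mathsf N_\pm(y+\bar\omega),
\]
computed in the full Poisson process. We reset this mark to zero if one of the steps of $T_\omega$ is shorter than $1-\ell_0/k$ or undefined, or if its modulus exceeds $\ell_0^3$. On our good event no resetting occurs for $|y|\le\ell_0/2$, and there the marks agree with those of $\X^{\ell_0}$.

The marks are stationary, and $m^\pm_\omega(y)$ depends only on the points in
\begin{equation}\label{comb}
\bigcup_{j\in\mathbb Z,\ |j|\le\ell_0/4+1}\big[y+j-\ell_0^2/k,\ y+j+\ell_0^2/k\big].
\end{equation}
Let $\bar m^\pm_\omega$ be their Palm means. By reflection, $\bar m^+_\omega=-\bar m^-_{-\omega}$.

We claim that, outside an event of negligible probability, all the measures
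\[
\nu^\pm_\omega=\mathbf 1_{[-\ell_0/2,\ell_0/2]}\big(m^\pm_\omega\mu-\bar m^\pm_\omega\,dx\big)
\]
are $\eta$-rough. Divide the line into cells of length $1/k$ and sum the marks in each cell, discarding cells with more than $\ell_0$ points. These sums are $\tO(1)$, and by \eqref{comb} their dependency graph has degree $\tO(1)$. Split them into $\tO(1)$ families of independent variables and apply Hoeffding's inequality to each. If the power of the logarithm in $\tO$ is large enough, we can take a union bound over all intervals made of cells and over the $e^{O(\ell_0)}$ words. This proves the claim.

\emph{Step 2: expansion of $H$.} By Lemma \ref{young}, $v=\id+v_1$ and $s=\id+G_0v_1$, up to $\tO(\eta^2)$ in $\mathcal E_\kappa$. Also $\card\X_x=2k(1+A_0W(x))$. Inserting this into \eqref{jump} gives, for $x'-x=\tO(\eta^2)$ of either sign,
\[
v(x')-v(x)=\frac1{2k}\sum_\pm\big(1+b_\pm(x)\big)\big(\mathsf N_\pm(x')-\mathsf N_\pm(x)\big)+\tO(\eta^4e^{\kappa|x|}).
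\]
Here
\[
b_\pm=\pm\big(G_0v_1(\cdot\pm1)-v_1\big)-A_0W
\]
is linear in $W$, and $\|b_\pm\|_{\mathcal H}=\tO(\eta)$.

We use this in \eqref{H} with $x=y+\bar\omega$ and $x'=T_\omega y$. Long words and points with $|y|>\ell_0/2$ are negligible in $\mathcal E_{2\kappa}$. The terms containing $\bar m^\pm_\omega$ but not $b_\pm$ cancel by reflection. The terms containing both $b_\pm$ and $\nu^\pm_\omega$ are $\tO(\eta^4)$ by Lemma \ref{young}. Hence $\|H-Z_1-Z_2\|_{2\kappa}=\tO(\eta^4)$, where
\[
Z_1=\frac1{2k}\sum_{\omega,\pm}\pi_\omega A_0\nu^\pm_\omega,\qquad
Z_2=\frac1{2k}\sum_{\omega,\pm}\pi_\omega\bar m^\pm_\omega\,A_0b_\pm(\cdot+\bar\omega).
\]
Both functions are $\tO(\eta^3)$ in $\mathcal H$. With $Z=Z_1+Z_2$, we have
\[
(I-Q_0-E_W)(v-\id-v_1-v_2-v_3-\K Z)=H-Z+E_W(v_3+\K Z).
\]
The right side is $\tO(\eta^4)$ in $\mathcal E_{2\kappa}$. By \eqref{ident}, Lemma \ref{stab} and \eqref{Phi},
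\begin{equation}\label{exp}
X_{\ell_0}=Y_{3,\ell_0}+2\K Z_1(1)+2\K Z_2(1)+\tO(\eta^4).
\end{equation}
This proves the moment bound. It also shows that the remainder has seminorm $o(\eta^3)$.

\emph{Step 3: the polynomial terms in \eqref{exp}.} A linear functional $\int F\,dW$ has squared seminorm $k^{-1}(\int F)^2$, which vanishes for odd $F$. Up to a negligible error, $\K Z_2(1)$ is such a functional, by reflection symmetry.

Let $F$ be the restriction of $F_3$ to $[-\ell_0,\ell_0]^3$, and let $I_3$ be the triple Wiener--It\^o integral \cite{LP}. Separating the diagonals gives
\[
Y_{3,\ell_0}=k^{-3}I_3(F)+\frac3k\iint F(y,y,z)\,dy\,W(dz)+O_{L^2}(k^{-2}).
\]
The second term is again linear with an odd kernel. For the first, the isometry gives $k^3\sn{k^{-3}I_3(F)}^2\to\sigma_1^2$.

\emph{Step 4: the term $Z_1$.} Put $m=\sum_\omega\pi_\omega(m^+_\omega+m^-_\omega)$ and $\Theta(y)=(\K A_0\delta_y)(1)$. The function $\Theta$ decays exponentially and $\int\Theta=-\beta/a$. We have
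\[
Y_*:=2\K Z_1(1)=k^{-2}\sum_{y\in\X,\ |y|\le\ell_0/2}\Theta(y)m(y).
\]
Let $\Xi(x)$ be the sum of $m$ over $\X\cap[x,x+1/k)$. By stationarity,
\begin{equation}\label{micro}
k^3\sn{Y_*}^2=\Big(\frac{\beta^2}{a^2}+o(1)\Big)\sum_{j\in\mathbb Z}\int_{-k/2}^{k/2}\Cov\big(\Xi(0),\Xi(j+t/k)\big)\,dt .
\end{equation}
The sets $k(\X-j)\cap[-k/2,k/2)$, $j\in\mathbb Z$, are independent Poisson processes of intensity one. In these coordinates, $T_+$ moves to the nearest point on the left in the next process, and $T_-$ moves to the nearest point on the right in the previous one. This description does not involve $k$.

Words longer than $\sqrt R$ have total weight $O(\alpha^{\sqrt R})$. A shorter word travels a distance $R$ in these coordinates only if it meets a gap of length $\sqrt R$. It follows that $\Xi(0)$ has moments bounded uniformly in $k$. It also follows that $\Xi(0)$ is within $Ce^{-c\sqrt R}$, in $L^2$, of a function of the processes with $|j|\le R$ restricted to $[-R,R]$.

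Hence each covariance in \eqref{micro} converges as $k\to\infty$ and is bounded by $C\exp(-c\sqrt{|j|+|t|})$. By dominated convergence, \eqref{micro} tends to a finite limit $\sigma_2^2\ge0$ which depends only on $p$.

Finally, $k^2Y_*$ is a sum of $\tO(k)$ cell sums, each of size $\tO(1)$ in $L^2$. By \eqref{comb}, each depends on the process in a set $S$ of measure $\tO(1/k)$. The conditional expectation of $k^{-3}I_3(F)$ given $\X\cap S$ is $k^{-3}I_3(F\mathbf 1_{S^3})$, which has norm $\tO(k^{-3})$. The same holds for translates of $F$. So the inner product of $Y_*$ and $k^{-3}I_3(F)$ is $\tO(k^{-4})$. The proposition follows with $\sigma^2=\sigma_1^2+\sigma_2^2$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

Two things remain to be shown: that the potentials converge, and that their convergence carries over to the solutions.

\subsection{Convergence of the potential}

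\begin{proposition}\label{clt}
Assume \eqref{cond}. There are $\delta_n\to0$ such that, with probability tending to one, $\epsilon^{-1}\X_n$ is the restriction of a $\delta_n$-regular set. This set can be chosen so that, for $x\in[0,1]$,
\[
\frac1{1+\lambda_n}\Big(\int_0^{x/\epsilon}\Phi-\gamma\log\frac{\phi(x)}{\phi(0)}\Big)\longrightarrow\frac{\lambda}{1+\lambda}\,\sigma M(x)
\]
in law in $C([0,1])$. For $\lambda=\infty$, the fraction on the right means $1$.
\end{proposition}

\begin{proof}
Put $k=n\epsilon$, $\eta=k^{-1/2}$, $L=1/\epsilon$ and $\ell=\lceil\log^2L\rceil$, so that $\lambda_n=\eta^3L^{1/2}$. In this proof $\tO$ hides powers of $\ell$. Extend $\phi$ to $\R$ by constants. In Steps 1 and 2, $\X$ is a Poisson process with intensity $k(x)=k\phi(\epsilon x)$.

Outside $[-L,2L]$, replace $\X$ by arithmetic progressions of the same density, and let $\Phi$ belong to the resulting set. Since $k/\log n\to\infty$, Chernoff's bound shows that this set is $\delta_n$-regular with probability tending to one, for some $\delta_n\to0$. The same holds simultaneously for the sets $(\X-x)^\ell$, $0\le x\le L$. By Lemma \ref{harm},
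\[
\Phi(x)=Y_{1,\ell}(x)+Y_{2,\ell}(x)+X_\ell(x)+O(e^{-c\ell}).
\]
Here every object based at $x$ is formed with the parameter $k(x)$.

\emph{Step 1: the linear and quadratic terms.} Put $\mathcal J_j(y)=\int_0^\infty F_j(y+t\mathbf 1)\,dt$ for $j=1,2$. By Lemma \ref{poly}, these kernels decay exponentially in all directions, and $\int\mathcal J_1=\gamma$. Let
\[
W_x=k(x)^{-1}\sum_{y\in\X}\delta_y-dy,\qquad J(x)=\sum_{j=1,2}\int\mathcal J_j(y-x\mathbf 1)\,W_x^{\otimes j}(dy).
\]
Since $\partial_xW_x=-(\log k)'(x)\,(W_x+dy)$, we have
\[
J'(x)=Y_1(x)+Y_2(x)-(\log k)'(x)\big(\gamma+R(x)\big),
\]
where $R$ is a sum of a linear and a quadratic form in $W_x$. By the moment formulas for Poisson integrals \cite{LP}, the variables $J$, $Y_1$, $Y_2$ and $R$ are $O(\eta+\epsilon)$ in every $L^q$, $q<\infty$. Also $|(\log k)'|\le C\epsilon$.

Hence $\sup_{[0,L]}|J|$ is $O((\eta+\epsilon)L^{1/q})$ in $L^q$. For large $q$ this is $o(1)$ if $k\ge L^{1/6}$. Otherwise it is $o(\lambda_n)$, because then $\lambda_n\ge L^{1/4}$. Therefore, uniformly in $x$ and in probability,
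\[
\int_0^{x/\epsilon}(Y_{1,\ell}+Y_{2,\ell})=\gamma\log\frac{\phi(x)}{\phi(0)}+o(1+\lambda_n).
\]

\emph{Step 2: the term $X_\ell$.} Passing to subsequences, we may treat three ranges of $k$ separately.

First let $k\ge L^{3/2}$. For each $x$, the measure $W$ of $(\X-x)^\ell$ is $\epsilon^{3/4}$-rough with probability $1-O(\epsilon^{10})$. Lemma \ref{young} gives $\mathbb E|X_\ell(x)|=\tO(\epsilon^{3/2})$. So $\int_0^L|X_\ell|\to0$ in probability. This suffices, since $\lambda=0$.

For $k\le L^{3/2}$, compare the process on $[x-3\ell,x+3\ell]$ with the homogeneous process of intensity $k(x)$. The likelihood ratio $\mathcal R$ satisfies
\begin{equation}\label{gir}
\mathbb E(\mathcal R-1)^2=\exp\Big(\int_{x-3\ell}^{x+3\ell}\frac{(k(y)-k(x))^2}{k(x)}\,dy\Big)-1=\tO(\epsilon^2k).
\end{equation}
We have $\ell_0\le\ell\le k(x)^2$ for large $n$, so Proposition \ref{var} yields $\|X_\ell(x)\|_{L^4}=\tO(\eta^3)$. If $k\ge L^{3/4}$, this is $\tO(\epsilon^{9/8})$, and we conclude as in the first range.

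Now let $k\le L^{3/4}$. In the homogeneous process $X_\ell$ has mean zero. So \eqref{gir} gives $\mathbb EX_\ell(x)=\tO(\epsilon\eta^2)$, whose integral over $[0,L]$ is $o(\lambda_n)$.

For $|y-x|\le2\ell$, replacing the parameter $k(y)$ by $k(x)$ changes $X_\ell(y)$ by $\tO(\epsilon\eta)$ in $L^4$. For $\Phi_\ell$ this follows from Lemma \ref{harm}. For the polynomial terms it follows by direct expansion, using $\int F_1=0$. Since $\epsilon\eta\le\epsilon^{1/4}\eta^3$, Proposition \ref{var} and \eqref{gir} give
\[
\int\Cov\big(X_\ell(x),X_\ell(y)\big)\,dy=(\sigma^2+o(1))\,k(x)^{-3},
\]
uniformly in $x$.

Cut $[0,L]$ into blocks of length $b=L^{1/4}$, separated by gaps of length $2\ell$. The centered integrals of $\lambda_n^{-1}X_\ell$ over the blocks are independent. The sum of their variances up to $x/\epsilon$ tends to $\sigma^2\int_0^x\phi^{-3}$, and the sum of their fourth moments is $\tO(b/L)$.

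The integrals over the gaps are independent and have total variance $\tO(1/b)$, so they can be ignored by Kolmogorov's inequality. For fixed $\delta>0$, the probability that $\lambda_n^{-1}\int|X_\ell|$ exceeds $\delta$ on some block or gap is $\tO(b^3/L)$. The functional central limit theorem for independent triangular arrays now gives
\begin{equation}\label{fclt}
\lambda_n^{-1}\int_0^{x/\epsilon}X_\ell\longrightarrow\sigma M(x).
\end{equation}

Fix $x_0<1$. The same block argument gives convergence jointly with the standardized number of points in $[0,x_0L]$. In the homogeneous process, $X_\ell(x)$ is uncorrelated with the number of points in $[x-\ell,x+\ell]$, by reflection. By \eqref{gir}, the Gaussian limit of the count is therefore independent of $M$.

\emph{Step 3: exactly $n$ points.} We use the conditioning argument of Le Cam and Holst \cite{Ho}. Keep the Poisson process outside $(0,L)$ and use $\epsilon^{-1}\X_n$ inside.

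Let $S\subset(0,1)$ be an interval with $\int_S\phi=\rho<1$. The law of $\X_n\cap S$ has density
\[
\frac{\mathbb P\big(\mathrm{Poi}(n(1-\rho))=n-j\big)}{\mathbb P(\mathrm{Poi}(n)=n)}
\]
with respect to the Poisson law, where $j$ is the number of points in $S$. By the local limit theorem, this is a fixed bounded continuous function of the standardized count, up to a uniform error $o(1)$.

Regularity and the variables $Y_{j,\ell}$ and $X_\ell$ are local. Taking $S=(0,\frac23)$ and $S=(\frac13,1)$ therefore transfers regularity, tightness and all convergences to zero from the Poisson model. Taking $S=(0,x_0)$ and using the independence from Step 2 transfers \eqref{fclt} on compact subsets of $[0,x_0)$. Since $x_0<1$ is arbitrary and the processes are tight, the proof is complete.
\end{proof}

\subsection{The limit equation}
By Skorokhod's representation and \eqref{Phi}, it is enough to consider deterministic clouds as in Lemma \ref{cons} with the following property. If $\lambda<\infty$, then $V_n\to V$ uniformly on $[0,1]$, where $V=\gamma\log(\phi/\phi(0))+\lambda\sigma M$. If $\lambda=\infty$, then $V_n/\lambda_n\to\sigma M$ uniformly.

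\begin{proof}[Proof of Theorem \ref{main} (1) and (2)]
For $\lambda=0$, equation \eqref{brox} is \eqref{model}, so we treat both cases together. We construct a supersolution. The only difficulty is the factor $\theta$ of Lemma \ref{cons} at critical points.

Fix $\delta>0$ and a polynomial $h_0$ with $f-2\delta\le h_0\le f-\delta$ on $[0,1]$. Let $U_0$ solve \eqref{brox} with right side $h_0$ and boundary values $g+\delta$, and put $z_0=e^{-V}U_0'$. For small $\tau>0$ choose a Lipschitz function $\chi$ with $\mathbf 1_{[-\tau,\tau]}\le\chi\le\mathbf 1_{[-2\tau,2\tau]}$, and solve
\[
\frac a2e^Vz'=h_0-\chi(z)\max\{-h_0,0\}=:h,\qquad z(0)=z_0(0).
\]
The set $\{h_0<0\}$ consists of finitely many intervals. On each of them $z$ decreases, and the extra term changes $z$ by at most $\int\chi(z)|z'|\le4\tau$. Hence $z\to z_0$ uniformly as $\tau\to0$.

Extend $h$ by constants. Let $U_n$ solve \eqref{ode} with $U_n(0)=g(0)+\delta$ and $(e^{-V_n}U_n')(0)=z(0)$. Then $e^{-V_n}U_n'\to z$ uniformly. If $\tau$ is small and $n$ is large, we have $|U_n^\sharp-U_0|\le\delta/2$ and $U_n^\sharp\ge g$ in $\mathcal O_\epsilon$.

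For large $n$, we have $|z|\le\tau$ at every vertex where $\theta<1$. There $h=h_0$ if $h_0\ge0$, and $h=2h_0$ otherwise. Thus $\theta h\le h_0$ at every vertex, and $\Lop U_n^\sharp\le f$ for large $n$.

By comparison, $u_n\le U_0+\delta/2$ on $\X_n$. As $\delta\to0$, the function $U_0$ tends to the solution of \eqref{brox}. The lower bound follows by changing signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (3)]
Put $S_n(x,y)=\int_x^ye^{V_n}$. For fixed $x<y$ we have $\lambda_n^{-1}\log S_n(x,y)\to\sigma\max_{[x,y]}M$. Almost surely, $M$ has a unique maximum point $x_*$, and $0<x_*<1$.

Let $f=0$. The monotone function
\[
U_n=g(0)+\big(g(1)-g(0)\big)\frac{S_n(0,\cdot)}{S_n(0,1)}
\]
converges to the stated step function, uniformly away from $x_*$. By Lemma \ref{cons}, $\Lop U_n^\sharp=0$. Since $U_n^\sharp-g\to0$ uniformly in $\mathcal O_\epsilon$, comparison gives $\max_{\X_n}|u_n-U_n^\sharp|\to0$.

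Let $f=-1$ and $g=0$. Let $U_\pm$ solve \eqref{ode} with $h=-1$ and vanish at the endpoints of $[l,r]=[\mp2\epsilon,1\pm2\epsilon]$. Then $U_-^\sharp\le0\le U_+^\sharp$ in $\mathcal O_\epsilon$. By Lemma \ref{cons} and comparison, $\frac12U_-^\sharp\le u_n\le3U_+^\sharp$ for large $n$. On $[l,r]$,
\[
U_\pm(x)=\frac2a\int_l^r\frac{S_n(l,x\wedge y)\,S_n(x\vee y,r)}{S_n(l,r)}\,e^{-V_n(y)}\,dy .
\]
For fixed $y$ the fraction is largest at $x=y$, where it is within a factor $2$ of $\min\{S_n(l,y),S_n(y,r)\}$. This gives the upper bound for $\lambda_n^{-1}\log\max u_n$. For the lower bound, restrict $x$ and $y$ to a small neighborhood of a maximizer of the expression in the theorem.
\end{proof}

\begin{remark}
Section \ref{sec:cons} remains valid for $p=2$. In that case the flux
\[
\sum_{\substack{y,y'\in\X\\ y\le x<y'<y+1}}\big(s(y')-s(y)\big)
\]
does not depend on $x$. By \eqref{flat}, this forces $V_n\to-2\log(\phi/\phi(0))$. So for $p=2$, conclusion (1) of Theorem \ref{main} holds for every $\lambda\in[0,\infty]$. The transition is created by mixing the two parts of the operator.
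\end{remark}

\section{Proof of Theorem \ref{high}}\label{sec:high}

We describe a finite graph along which slopes are amplified, and then show that it occurs in the cloud. By taking $C_0$ large, we may assume that $N$ is as large as we wish. The assumptions give $p/(3N)\le\alpha\le1/6$. Put $q=\lceil1000/\alpha\rceil$, so that $q\le CN/p\le N$.

\subsection{A trap}
The graph $H_m$ consists of a path $z_{-3},z_{-2},\dots,z_{2m}$ with root $z_{-3}$ and the following vertices, for each $1\le i\le m$: a vertex $y_i$ joined to $z_{2i-1}$ and $z_{2i}$, and $q$ leaves joined to $z_{2i}$.

\begin{lemma}\label{trap}
Suppose that $H_m$ is an induced subgraph of $\mathcal C_n\setminus\mathcal O_\epsilon$ and that only its root has further neighbors. Then $\max_{H_m}u_n\ge1.35^m\epsilon^2$.
\end{lemma}

\begin{proof}
We construct a subsolution $w$ that vanishes at the root and increases along the path. Give each leaf the value of its neighbor, and give $y_i$ the mean of the values of its two neighbors. Write
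\[
d_i=w(z_{2i})-w(z_{2i-1}),\qquad e_i=w(z_{2i+1})-w(z_{2i}),
\]
and let the first four increments along the path all equal $e_0$. The equation $\Lop w=0$ at $z_{2i-1}$, and at $z_{2i}$ for $i<m$, reads
\[
\frac\alpha2(d_i-e_{i-1})+\frac\beta4\Big(\frac32d_i-e_{i-1}\Big)=0,\qquad
\frac\alpha2(e_i-d_i)+\frac\beta{q+4}\Big(e_i-\frac32d_i\Big)=0 .
\]
We solve these equations backwards from $d_m=\epsilon^2$. They give
\[
e_{i-1}=\frac{3+\alpha}{2+2\alpha}\,d_i\ge\frac{19}{14}\,d_i,\qquad d_i\ge0.999\,e_i,
\]
and hence $e_0\ge1.35^m\epsilon^2$.

We have $\Lop w\ge-1$ at $z_{2m}$, and $\Lop w=0$ at all other vertices except the root. Since $u_n\ge0$ at the root, comparison gives $u_n\ge w$.
\end{proof}

\subsection{Occurrence of the trap}
Rescale so that $\epsilon=1$, and consider first a Poisson process of intensity $\Lambda/|B_1|$. We use two facts from continuum percolation.

First, the critical mean degree tends to $1$ as $N\to\infty$ \cite{Pe}, so our process is supercritical. Second, let $R\to\infty$ and $\log R\ll R'\le R/2$. For a supercritical process, with probability at least $1-e^{-cR'}$, the graph in a cube of side $R$ has a crossing component, and no other component has diameter larger than $R'$ \cite{PP}.

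\begin{proof}[Proof of Theorem \ref{high}]
\emph{Step 1: placing the vertices.} Require $z_{-3+j}\in B_{0.001}(0.995j\,\mathbf e_1)$ for $0\le j\le3$. Place the other vertices one at a time, in the order $z_{2i-1}$, $z_{2i}$, $y_i$, leaves. We require that the induced graph is $H_m$, that all mutual distances are at least $0.99$, and that each step of the path increases the first coordinate by at least $0.01$. Then at most $Cq$ earlier vertices can interfere with each new one.

We measure volumes relative to $|B_1|$. Let $x$ and $x'$ be centers at distance at least $0.99$. Averaging the squared distances to the centers shows that
\begin{itemize}
\item $B_1(x)\cap B_1(x')$ has volume at most $0.76^{N/2}$;
\item $B_{0.99}(x)\cap B_1(x')$ has volume at most $0.746^{N/2}$;
\item three unit balls with such centers meet in volume at most $0.68^{N/2}$.
\end{itemize}
Inscribing cylinders gives two lower bounds. The set $B_1\cap\{x_1\ge0.01\}$ has volume at least $c\,0.9996^{N/2}$. Two unit balls whose centers are at distance less than $1$ meet in volume at least $c\,0.748^{N/2}$.

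For large $N$, the admissible positions therefore have volume at least $c\,0.9996^{N/2}$ for a path vertex, $c\,0.748^{N/2}$ for $y_i$, and $\frac12$ for a leaf. Here $c$ is an absolute constant.

Count the admissible tuples of Poisson points for which no other point lies within distance $1$ of a vertex other than the root. Such a tuple is unique up to the $(q!)^m$ permutations of the leaves. By the Mecke formula \cite{LP}, one exists with probability at least
\[
c_{N,\Lambda}\bigg(\frac{c\,(0.9996^2\cdot0.748)^{N/2}}{q!\,e^{\Lambda(q+3)}}\bigg)^m\ge c_{N,\Lambda}\,0.746^{mN/2}.
\]
The last inequality holds for large $C_0$, since $q!\,e^{\Lambda(q+3)}\le e^{CN/C_0}$. This event depends only on the points in $\{x_1>-\frac12\}$ within distance $O(m)$ of the origin.

\emph{Step 2: connecting the root.} From now on constants may depend on $N$ and $\Lambda$. Let $R=4\log^2n$. A cube of side $R$ has a crossing component with probability at least $\frac12$. So there is a ball of radius $\frac1{10}$, centered within distance $2$ of the right face, which meets such a component with probability at least $cR^{-N}$.

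Translate the cube so that this center is $-3\mathbf e_1$. Require also a point in each of a fixed chain of small balls along the segment from $-3\mathbf e_1$ to $-\frac34\mathbf e_1$. By the Harris--FKG inequality, all this has probability at least $cR^{-N}$. The event depends only on the points in $\{x_1<-\frac12\}$, and it connects the root to a set of diameter at least $R/2$.

\emph{Step 3: conclusion.} Choose
\[
m=\Big\lfloor\frac{1.98\log(1/\epsilon)}{\log(1/0.746)}\Big\rfloor .
\]
The events of Steps 1 and 2 are independent, and they occur together with probability at least $c\,\epsilon^{0.99N}R^{-N}$. The ball $\epsilon^{-1}D$ has room for $c\,\epsilon^{-N}R^{-N}$ independent trials. One of them succeeds, except with probability $\exp(-n^c)$.

Apply the second percolation fact to a cube that contains $\epsilon^{-1}\Omega$ well inside, with $R'=\log^2n$. Except with probability $e^{-c\log^2n}$, the trap belongs to the crossing component. It is then connected inside $\Omega$ to $\mathcal O_\epsilon$. Conditioning on exactly $n$ points in $\Omega$ multiplies the failure probabilities by $O(\sqrt n)$, so they still tend to zero.

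Finally, $1.98\log1.35/\log(1/0.746)>2.027$. Lemma \ref{trap} gives $\max_{\mathcal C_n\cap D}u_n\ge\epsilon^{-1/50}$ for large $n$.
\end{proof}

\end{document}
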